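\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\rn{\mathrm{n}}
\def\rd{\mathrm{d}}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\Cov{\mathrm{Cov}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\Ph{\widehat{P}}
\def\Qh{\widehat{Q}}
\def\Gh{\widehat{G}}
\def\Th{\widehat{T}}
\def\Dt{\widetilde{D}}

\title{Minimax rates and efficient estimation of $f$-divergences under high-dimensional semiparametric density-ratio models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential density-ratio model describes the ratio of two distributions by $d$ parameters and leaves the base distribution unknown. We consider the estimation of an $f$-divergence under this model when the features are sub-Gaussian and $d$ grows with the sample size $m$. For convex functions $f$ of H\"older smoothness $s\ge2$ and $d\le m^{1-\nu}$, we show that the minimax error has the exact order
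\[
 \frac{1}{\sqrt m}+\sqrt{\frac{d\log\log m}{m}}\Big(\frac{d}{m\log m}\Big)^{s/2}.
\]
This is polynomially smaller than the high-dimensional rate $(d/m)^{s/2}$ for general smooth functionals. When the second term is negligible, our estimator has the asymptotic variance found by Kanamori, Suzuki and Sugiyama for fixed $d$, and this variance is optimal among all estimators. For the total variation distance we obtain the rate $d^{1/4}/\sqrt m+d/m$, optimal up to a logarithm, and we apply it to the homogeneity test.
\end{abstract}

\section{Introduction}

This paper is concerned with measuring the discrepancy between two distributions whose ratio follows a model with many parameters. Let $P_\rn$ and $P_\rd$ be the numerator and the denominator distribution. The exponential density-ratio model assumes
\[
 r=\frac{dP_\rn}{dP_\rd}=\exp\{\theta^T\phi\},\qquad\theta\in\Real^d,
\]
for a feature vector $\phi$, while $P_\rd$ remains unknown. For a convex function $f$ with $f(1)=0$, the quantity to be estimated is the $f$-divergence \cite{AS,Cs}
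\[
 D_f=\int f(r)\,dP_\rd .
\]
We observe a sample of size of order $m$ from each distribution.

For fixed $d$, Qin \cite{Qin} has identified the best moment matching estimator of $\theta$, and Keziou and Leoni-Aubin \cite{KL} have built a homogeneity test on an estimated divergence. Kanamori, Suzuki and Sugiyama \cite{KSS} have considered the plug-in estimators of $D_f$ obtained from a moment matching estimator and a decomposition $f(r)=f_\rd(r)+rf_\rn(r)$. Their main theorem gives an estimator with the least asymptotic variance in that family. It does not cover estimators outside the family, nor models of growing dimension. In fact their estimator is not $\sqrt m$-consistent when $d/\sqrt m\to\infty$; see Remark~\ref{rem:plugin}.

The barrier at $d\asymp\sqrt m$ is familiar from the work of Portnoy \cite{Por}. Lin et al.~\cite{Lin} have moved it to $m^{2/3}$, up to logarithms, for three times differentiable functionals of $Z$-estimators. For general functionals of H\"older smoothness $s$, Koltchinskii and Zhilova \cite{KZ}, Zhou et al.~\cite{ZLZ}, Koltchinskii and Li \cite{KoL}, and Chang and Kuchibhotla \cite{CK} have obtained, in various models, the rate
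\begin{equation}\label{eq:generic}
 m^{-1/2}+(d/m)^{s/2}
\end{equation}
and efficiency for $d=o(m^{(s-1)/s})$. Over the class of all such functionals, \eqref{eq:generic} cannot be improved even in the Gaussian shift model. The paper \cite{CK} also reaches nearly linear dimension for infinitely smooth functionals of a mean. Chernozhukov and Shi \cite{CS} have developed corrections of any finite order for averages of a nonlinear function of a regression. Closest to the total variation distance is the work of Kong and Valiant \cite{KV}, who have estimated the optimal classification error of a logistic model at the rate $d^{1/4}/\sqrt m$ when the covariates are standard Gaussian.

We determine the optimal accuracy for $f$-divergences when the law of the features is an unknown sub-Gaussian distribution. Let
\begin{equation}\label{eq:rate}
 R_s=\Big(\frac{\sqrt d}{m}\Big)^{s/2}+\sqrt{\frac{d\log\log m}{m}}\Big(\frac{d}{m\log m}\Big)^{s/2}.
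\end{equation}
For $s>1$ we construct an estimator which has the same linear term as the optimal estimator of \cite{KSS}, with remainder $O(R_s)+o(m^{-1/2})$. For $s\ge2$ we prove that $m^{-1/2}+R_s$ is the minimax rate, including both logarithmic factors. The critical dimension is therefore
\begin{equation}\label{eq:crit}
 d_s^*=\frac{(m\log m)^{s/(s+1)}}{(\log\log m)^{1/(s+1)}} .
\end{equation}
Compared with \eqref{eq:generic}, an $f$-divergence behaves as if it had one more derivative. For $s=2$, for instance, efficient estimation extends from $m^{1/2}$ to beyond $m^{2/3}$. For $1\le s<2$, which includes total variation, our upper and lower bounds agree up to a logarithmic factor.

Several ingredients are borrowed. Estimating a Taylor polynomial by products of independent estimates is the method of \cite{ZLZ,KoL,CK}, and our bias correction of $\theta$ is in the spirit of higher order influence functions \cite{Rob} and higher order orthogonal moments \cite{BJNW}. Frequency truncation is used in \cite{LNS,ZL}, and the gain of a logarithm from it goes back to \cite{LNS}. The lower bound hides an oscillation in one direction of a Gaussian distribution, an idea that appears in computational lower bounds \cite{DKS,BRST}. The step that takes us below \eqref{eq:generic} is to replace the empirical distribution, at high frequencies only, by a sub-Gaussian minimum distance fit in the sense of \cite{Yat}.

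Section~\ref{sec:ratio} describes the model and nearly unbiased estimators of its parameter. The estimator of the divergence is defined in Section~\ref{sec:div}. Section~\ref{sec:opt} contains the main results, Section~\ref{sec:test} applies them to testing, and Section~\ref{sec:concl} lists what remains open. The longer proofs are collected in four appendices.

\section{Estimation of density ratio in high dimension}\label{sec:ratio}

We identify an observation with its feature vector $\phi=(1,x^T)^T\in\Real^d$. Two independent i.i.d.\ samples of sizes $m_\rn$ and $m_\rd$ are drawn from $P_\rn$ and $P_\rd$. Put
\[
 \rho=\frac{m_\rn}{m_\rd},\qquad M=m_\rn+m_\rd,\qquad m=\frac{m_\rn m_\rd}{M},\qquad \pi_y=\frac{m_y}{M}\quad(y=\rn,\rd).
\]
We write $Gw=\int w\,dG$. The Euclidean norm is $|\cdot|$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|X\|_2=(\E X^2)^{1/2}$. Fix $\kappa\ge10$ and $\nu\in(0,1/2]$. Throughout the paper,
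\[
 \kappa^{-1}\le\rho\le\kappa,\qquad 2\le d\le m^{1-\nu}.
\]
Let $\cS$ be the convex set of distributions $G$ such that $(G|u^T\phi|^q)^{1/q}\le\kappa\sqrt q\,|u|$ for all $u\in\Real^d$ and $q\ge1$.

\begin{assumption}\label{as:model}
The pair $(P_\rn,P_\rd)$ belongs to the class $\cP_\kappa$ defined by the following conditions.
\begin{description}
\item[{\rm(a)}] $dP_\rn/dP_\rd=\exp\{\theta^{*T}\phi\}$ for some $\theta^*$ with $|\theta^*|\le\kappa$.
\item[{\rm(b)}] $P_\rn,P_\rd\in\cS$.
\item[{\rm(c)}] $P_\rd[\phi\phi^T]\succeq\kappa^{-2}I$.
\end{description}
\end{assumption}

The coordinates of $\phi$ may be dependent or discrete. The letters $c,C$ stand for positive constants that depend only on $\kappa,\nu$ and on the constants $s,H$ of Assumption~\ref{as:f} below. All statements are for $m$ larger than such a constant. Since $|\phi|$ is at most twice the maximum of $5^d$ one-dimensional projections, taking moments of order $q+d$ gives
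\begin{equation}\label{eq:norm}
 (G|\phi|^q)^{1/q}\le10\kappa\sqrt{d+q},\qquad G\in\cS,\ q\ge1.
\end{equation}

Let $\Ph_y$ be the empirical distributions, and put $P=\sum_y\pi_yP_y$ and $\Ph=\sum_y\pi_y\Ph_y$. Qin's optimal estimating function is
\[
 \Qh(t)=\sum_y\Ph_y[q_y(t^T\phi)\phi],\qquad q_\rd(v)=\frac{e^v}{1+\rho e^v},\quad q_\rn(v)=\frac{-1}{1+\rho e^v}.
\]
Its expectation $Q(t)$ vanishes at $\theta^*$. We write $U=\nabla Q(\theta^*)$. Both $q_y$ are increasing and have bounded derivatives of each order, so $\|\nabla^kQ(t)\|\le C_k$. Also
\begin{equation}\label{eq:mono}
 \nabla Q(t)\succeq cI\qquad(|t|\le\kappa).
\end{equation}
Indeed, for a unit vector $u$ and a large constant $A$, conditions (b), (c) and the Cauchy--Schwarz inequality give $P_\rd[(u^T\phi)^21\{|t^T\phi|\le A\}]\ge\kappa^{-2}/2$, and $q_\rd'\ge c$ on $[-A,A]$.

We shall need many independent estimates of $\theta^*$ with almost no bias. The tuning parameters are
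\begin{gather*}
 \bar d=\max\{d,\lceil m^{1/4}\rceil\},\qquad\delta=\sqrt{\bar d/m},\qquad
 \lambda=\begin{cases}\log m,&s>1,\\1,&s=1,\end{cases}\\
 B=\lfloor m/(\lambda\bar d)\rfloor,\qquad J=\lceil2/\nu\rceil,\qquad N=1+J+\dots+J^{J-1}.
\end{gather*}
Note that $\delta\le m^{-\nu/2}$. We discard fewer than $6NB$ observations from each sample so that its size is divisible by $6NB$, keeping the values of $\rho$, $\pi_y$ and $m$. The data are then split into three equal folds. Every split below is applied to both samples.

\medskip\noindent\emph{First fold.} Let $\theta_0$ minimize $|\Qh(t)|$ over $|t|\le\kappa$, with $\Qh$ computed on one half of the fold. Let $U_0=\nabla\Qh(\theta_0)$ be computed on the other half.

\begin{lemma}\label{lem:pilot}
For a constant $C_0$, the event $\cE=\{|\theta_0-\theta^*|\le C_0\delta,\ \|U_0-U\|\le C_0\delta\}$ has probability at least $1-Ce^{-\bar d}$.
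\end{lemma}

\noindent\emph{Second fold.} Split this fold into $B$ equal batches, and each batch into $N$ equal blocks. On a block, define the $k$-linear maps with values in $\Real^d$
\[
 \Th_k=1\{k=1\}I-U_0^{-1}\nabla^k\Qh(\theta_0)/k!,\qquad0\le k\le J.
\]
Starting from $Z_0=0$, set
\[
 Z_{l+1}=\sum_{k=0}^J\Th_k[Z_l^{(1)},\dots,Z_l^{(k)}].
\]
Here the $\Th_k$ use one block, and $Z_l^{(1)},\dots,Z_l^{(J)}$ are copies of $Z_l$ built on disjoint sets of other blocks. Thus $Z_J$ uses one batch. Write $Z_J=\Th_0+W$, and recompute the term $\Th_0$ on the whole batch:
\[
 V=-U_0^{-1}\Qh_{\rm batch}(\theta_0)+W .
\]
Given the first fold, the batches provide i.i.d.\ copies $V_1,\dots,V_B$ of $V$.

\begin{lemma}\label{lem:batch}
Conditionally on the first fold, on $\cE$,
\[
 |\theta_0+\E V-\theta^*|\le\frac Cm,\qquad\|\Cov V\|\le\frac C{\lambda\bar d},\qquad\|\Cov W\|\le\frac C{\lambda^2\bar d}.
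\]
\end{lemma}

Both lemmas are proved in Appendix 1.

\section{Estimation of $f$-divergence with bias correction}\label{sec:div}

The divergence can be written as
\[
 D_f=P\,g(\theta^{*T}\phi),\qquad g(v)=\frac{(1+\rho)f(e^v)}{1+\rho e^v},
\]
and we measure the smoothness of $f$ through $g$. Fix $s\ge1$ and $H>0$.

\begin{assumption}\label{as:f}
The function $f$ belongs to the class $\cF_s$ defined by the following conditions, in which $k_s=\lceil s\rceil-1$.
\begin{description}
\item[{\rm(a)}] $f$ is convex on $(0,\infty)$ and $f(1)=0$.
\item[{\rm(b)}] $\|g^{(j)}\|_\infty\le H$ for $1\le j\le k_s$.
\item[{\rm(c)}] $|g^{(k_s)}(v)-g^{(k_s)}(v')|\le H|v-v'|^{s-k_s}$ for all $v,v'$.
\end{description}
\end{assumption}

In every case $g$ is $H$-Lipschitz and $g(0)=0$. The optimal estimator of \cite{KSS} is $\widehat D_f=\Ph g(\widehat\theta^T\phi)$, where $\Qh(\widehat\theta)=0$. The linear term of its expansion for fixed $d$ is
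\begin{equation}\label{eq:L}
 L_f=(\Ph-P)g(\theta^{*T}\phi)-a_f^TU^{-1}\Qh(\theta^*),\qquad a_f=P[g'(\theta^{*T}\phi)\phi].
\end{equation}
For $s>1$ we put $\sigma_f^2=m\V[L_f]\le C$. This is the minimum variance of \cite[Theorem 1]{KSS}.

\begin{remark}\label{rem:plugin}
The plug-in estimator fails in high dimension. Let $x\sim N(0,I)$ in both samples, so that $D_f=0$, and let $d\to\infty$. With probability tending to one, $|\Qh(0)|^2\ge cd/m$ and $\sup_t\|\nabla\Qh(t)\|\le C$, so every root has $|\widehat\theta|^2\ge cd/m$. By the Vapnik--Chervonenkis inequality, with probability tending to one $\Ph\{|u^T\phi|\ge1/2\}\ge c$ for all unit vectors $u$. If $g(v)\ge c\min\{|v|^a,1\}$, it follows that $\widehat D_f\ge c(d/m)^{a/2}$. The error is thus at least of order $d/m$ for the Kullback--Leibler divergence, and $\sqrt{d/m}$ for total variation.
\end{remark}

Our estimator treats the low and the high frequencies of $g$ separately. Let $\zeta$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near the origin. For $\omega\ge1$ put $g_\omega(v)=\int g(v-u/\omega)\zeta(u)\,du$. Then, with $C$ independent of $j$,
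\begin{equation}\label{eq:smooth}
 \|g_\omega-g\|_\infty\le C\omega^{-s},\qquad\|g_\omega'-g'\|_\infty\le C\omega^{1-s},\qquad\|g_\omega^{(j)}\|_\infty\le C\omega^{(j-s)_+}\quad(j\ge1).
\end{equation}
The first two bounds follow from Taylor's formula, because the moments of $\zeta$ of positive order vanish. The third is immediate for $j\le k_s$, and for $j=k_s+1$ it follows from (c) and $\int\zeta'=0$. For larger $j$ we use Bernstein's inequality $\|w'\|_\infty\le\omega\|w\|_\infty$, valid for bounded $w$ with spectrum in $[-\omega,\omega]$.

With a small constant $c_0$, to be fixed in Appendix 2, let
\[
 K=\lfloor B/2\rfloor,\qquad\omega_0=\frac{c_0\sqrt{\log m}}\delta,\qquad\omega_1=c_0\min\Big\{\frac{\sqrt m}{d^{1/4}},\frac{\sqrt K}\delta\Big\},\qquad h=g_{\omega_1}-g_{\omega_0}.
\]
For large $m$ we have $1\le\omega_0\le\omega_1$.

\medskip\noindent\emph{Third fold.} Let $\Ph_3$ be the version of $\Ph$ computed on this fold. Choose $\Gh\in\cS$ which minimizes, to within $1/m$, the criterion
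\[
 \sup_{|t-\theta_0|\le C_0\delta}\big|(G-\Ph_3)\,h(t^T\phi)\big|,\qquad G\in\cS.
\]
The criterion is weakly continuous on $\cS$, so a measurable choice can be made from a countable dense subset. Define
\[
 \Phi(t)=\Ph_3\,g_{\omega_0}(t^T\phi)+\Gh\,h(t^T\phi)
\]
and, with $(B)_k=B(B-1)\cdots(B-k+1)$,
\begin{equation}\label{eq:est}
 \check D=\sum_{k=0}^K\frac1{k!\,(B)_k}\sum_{i_1,\dots,i_k\ \rm distinct}\nabla^k\Phi(\theta_0)[V_{i_1},\dots,V_{i_k}].
\end{equation}
We set $\check D=0$ if $U_0$ is singular. The proposed estimator $\Dt_f$ is obtained by clipping $\check D$ to $[-m,m]$ and averaging over the three cyclic permutations of the folds.

The reason for introducing $\Gh$ is the next lemma. The variance of \eqref{eq:est} is governed by the Frobenius norms of the derivatives of $\Phi$. For the empirical distribution their squares contain diagonal terms of order $d^j/m$. A sub-Gaussian distribution gives $d^{j/2}$, which allows much higher frequencies.

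\begin{lemma}\label{lem:frob}
For $G\in\cS$, $w\in L^2(G)$ and $j\ge1$,
\[
 \|G[w\,\phi^{\otimes j}]\|_F^2\le j!\,(C\sqrt d)^j\,Gw^2.
\]
\end{lemma}
\begin{proof}
Let $\phi,\phi'$ be independent with law $G$. The left side equals $\E[w(\phi)w(\phi')(\phi^T\phi')^j]$, which is at most $Gw^2\,\{\E(\phi^T\phi')^{2j}\}^{1/2}$. Conditioning on $\phi'$ and using \eqref{eq:norm}, we obtain $\E(\phi^T\phi')^{2j}\le(2\kappa^2j)^j\,\E|\phi'|^{2j}\le(Cj^2d)^j$. Finally $j^j\le e^jj!$.
\end{proof}

\section{Minimax Optimal Estimator of $f$-divergence}\label{sec:opt}

We first give the upper bound.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:model} and \ref{as:f} hold, and let $R_s$ and $L_f$ be given by \eqref{eq:rate} and \eqref{eq:L}. If $s>1$, then
\[
 \|\Dt_f-D_f-L_f\|_2\le C\big\{R_s+(m\log m)^{-1/2}\big\}.
\]
If $s=1$, then $\|\Dt_f-D_f\|_2\le C\{d^{1/4}/\sqrt m+d/m\}$.
\end{theorem}

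The proof is in Appendix 2. We say that $\Gamma$ is a \emph{lower bound for $f$} if every estimator $T$ satisfies
\[
 \sup_{(P_\rn,P_\rd)\in\cP_\kappa}\Pr\{|T-D_f|\ge\Gamma\}\ge1/4 .
\]

\begin{theorem}\label{th:lower}
{\rm(i)} Let $s\ge2$. There is a strictly convex $f\in\cF_s$ with $f'(1)=0$ for which $c(m^{-1/2}+R_s)$ is a lower bound. If $s$ is not an integer, the same $f$ serves for all $m$ and $d$.

{\rm(ii)} Let $s\ge1$ be any number other than an even integer, and let $f_s(r)=|r-1|^s/(1+r)^{s-1}$. Then
\[
 c\Big\{\frac1{\sqrt m}+\Big(\frac{\sqrt d}m\Big)^{s/2}+\sqrt{\log\log m}\,\Big(\frac d{m\log m}\Big)^{(s+1)/2}\Big\}
\]
is a lower bound for $f_s$.
\end{theorem}

The proof is in Appendix 3. The third theorem shows that $\sigma_f^2$ is the optimal constant, with no restriction on the form of the estimator. Its proof, in Appendix 4, is the classical argument by a least favorable submodel, carried out uniformly in $d$.

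\begin{theorem}\label{th:eff}
Let $s>1$. Consider any sequence of problems satisfying Assumptions \ref{as:model} and \ref{as:f}, with $m\to\infty$ and $\liminf\sigma_f>0$. There are pairs $(P_{\rn,t},P_{\rd,t})\in\cP_{2\kappa}$, $|t|\le m^{-1/4}$, with $\|dP_{y,t}/dP_y-1\|_{L^2(P_y)}\le C|t|$ and with divergences $D_{f,t}$, such that
\[
 \inf_T\sup_t\,m\,\E_t(T-D_{f,t})^2\ge\sigma_f^2-o(1).
\]
If $R_s=o(m^{-1/2})$, the estimator $\Dt_f$ constructed with $2\kappa$ in place of $\kappa$ attains this bound up to $o(1)$.
\end{theorem}

Together these theorems determine the minimax rate and the critical dimension \eqref{eq:crit}.

\begin{corollary}\label{cor:main}
Let $s\ge2$. Then
\[
 \sup_{f\in\cF_s}\inf_T\sup_{\cP_\kappa}\|T-D_f\|_2\ \asymp\ \frac1{\sqrt m}+\sqrt{\frac{d\log\log m}m}\Big(\frac d{m\log m}\Big)^{s/2}.
\]
This risk is $O(m^{-1/2})$ if and only if $d=O(d_s^*)$. If $d=o(d_s^*)$ and $\liminf\sigma_f>0$, then $\sqrt m(\Dt_f-D_f)/\sigma_f$ converges in law to $N(0,1)$, and the bound of Theorem~\ref{th:eff} is attained.
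\end{corollary}
\begin{proof}
For $s\ge2$ the first term of $R_s$ is $o(m^{-1/2})$, and the second equals $m^{-1/2}(d/d_s^*)^{(s+1)/2}$. Apply Theorems \ref{th:upper}, \ref{th:lower}(i) and \ref{th:eff}. The summands of $L_f$ have bounded fourth moments, so Lyapunov's theorem gives the normal limit.
\end{proof}

The range $d\le m^{1-\nu}$ contains $d_s^*$ as soon as $\nu<1/(s+1)$. In the following examples $H$ is taken large enough.

\begin{example}[KL-divergence, Hellinger distance and mutual information]
For $f(r)=r-1-\log r$, for $f(r)=(\sqrt r-1)^2$, and for the mutual information of \cite[Example 3]{KSS}, each derivative of $g$ of positive order is bounded. Hence $f\in\cF_s$ for every $s$. Taking $s>1/\nu$, we see that these divergences can be estimated with the optimal variance for all $d\le m^{1-\nu}$, however small the fixed number $\nu$ is.
\end{example}

\begin{example}[Puri--Vincze divergences]
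For the function $f_s$ of Theorem~\ref{th:lower}(ii),
\[
 g(v)=|\tanh(v/2)|^s\,\frac{(1+\rho)(1+e^v)}{1+\rho e^v},
\]
and so $f_s\in\cF_s$. When $s>1$ is not an even integer, the minimax risk for this particular divergence lies between $c(m^{-1/2}+R_s)/\sqrt{\log m}$ and $C(m^{-1/2}+R_s)$.
\end{example}

\begin{example}[total variation and other bounded divergences]
Let $f$ be any convex function with $f(1)=0$ for which $f(0+)$ and $\lim_{r\to\infty}f(r)/r$ are finite. Convexity bounds $rf'(r)$ on $(0,1]$ and $f'(r)$ on $[1,\infty)$, so $f\in\cF_1$. Thus $D_f$ can be estimated at the rate $d^{1/4}/\sqrt m+d/m$ without any smoothness. For total variation, $f_1(r)=|r-1|$, this rate is exactly optimal when $d\le m^{2/3}$, and optimal to within a factor $\log m$ otherwise. In the former range it equals the rate that \cite{KV} obtained for standard Gaussian covariates.
\end{example}

\section{Homogeneity test with a tolerance}\label{sec:test}

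The test of \cite{KSS} has the null hypothesis $P_\rn=P_\rd$. An estimator whose error is controlled over all of $\cP_\kappa$ also allows us to test approximate homogeneity. Let $f=f_1$, and for $t_0\ge0$ and $\Gamma>0$ consider
\[
 H_0:D_f\le t_0,\qquad H_1:D_f\ge t_0+\Gamma .
\]

\begin{corollary}
Let $\alpha\in(0,1/4)$. If $\Gamma\ge C\alpha^{-1/2}(d^{1/4}/\sqrt m+d/m)$, the test that rejects when $\Dt_f\ge t_0+\Gamma/2$ has both error probabilities at most $\alpha$ on $\cP_\kappa$, for every $t_0$. If $\Gamma\le c\,d^{1/4}/\sqrt m$, no test has this property for $t_0=0$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:upper} and Chebyshev's inequality. The second follows from the last paragraph of Appendix 3.
\end{proof}

For $d\le m^{2/3}$, therefore, a separation of the order needed for testing exact homogeneity is enough for every tolerance.

\section{Conclusion}\label{sec:concl}

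For the exponential model with sub-Gaussian features and $s\ge2$, the optimal variance of \cite{KSS} remains attainable for $d=o(d_s^*)$, and beyond $d_s^*$ we have found the exact order of the minimax error.

Some questions are left open. For $1\le s<2$ a logarithmic gap remains between the bounds. The theory of \cite{KSS} for fixed $d$ allows other ratio models and also Pearson's divergence, for which $g$ is not Lipschitz; we have not treated these cases, nor dimensions of order $m^{1-o(1)}$. Finally, our results concern statistical limits. The estimator uses the constants $\kappa$ and $\nu$, and we do not know whether its accuracy can be reached in polynomial time.

\appendix
\section*{Appendix 1}
\subsection*{Proof of Lemma \ref{lem:pilot}}

\begin{proof}
Consider $X(t,u)=u^T(\Qh-Q)(t)$ for $|t|\le\kappa$ and $|u|\le1$. We have
\[
 |q_y(t^T\phi)u^T\phi-q_y(t'^T\phi)u'^T\phi|\le C|(t-t')^T\phi|\,|u^T\phi|+C|(u-u')^T\phi| .
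\]
The right side has sub-exponential norm at most $C\eta$, where $\eta=|t-t'|+|u-u'|$. By Bernstein's inequality, $|X(t,u)-X(t',u')|\le C\eta(\sqrt{z/m}+z/m)$ with probability at least $1-2e^{-z}$.

The index set has a $2^{-l}$-net with at most $e^{Cld}$ points for each $l\ge1$. Chain along these nets from $X(0,0)=0$, taking $z=C'l\bar d$ at level $l$. With probability at least $1-Ce^{-\bar d}$,
\[
 \sup_{|t|\le\kappa}|\Qh(t)-Q(t)|\le C\sum_{l\ge1}2^{-l}(\sqrt l\,\delta+l\delta^2)\le C\delta .
\]
Since $|\Qh(\theta_0)|\le|\Qh(\theta^*)|$, we get $|Q(\theta_0)|\le C\delta$, and \eqref{eq:mono} yields $|\theta_0-\theta^*|\le C\delta$.

Given $\theta_0$, Bernstein's inequality and a $1/4$-net of the unit sphere give $\|U_0-\nabla Q(\theta_0)\|\le C\delta$ with probability at least $1-Ce^{-\bar d}$. Finally, $\|\nabla Q(\theta_0)-U\|\le C|\theta_0-\theta^*|$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:batch}}

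\begin{proof}
On $\cE$ we have $\|U_0^{-1}\|\le C$. The maps $T_k=\E\Th_k$ are the Taylor coefficients at zero of
\[
 \Psi(z)=z-U_0^{-1}Q(\theta_0+z),
\]
which has the fixed point $z^*=\theta^*-\theta_0$. On any ball $|z|\le C\delta$ we have $\|\nabla\Psi(z)\|\le C'\delta$, and the Taylor remainder after degree $J$ is at most $C'\delta^{J+1}$. By independence, $z_l=\E Z_l$ satisfies $z_{l+1}=\sum_{k\le J}T_k[z_l,\dots,z_l]$. By induction on $l<J$,
\[
 |z_{l+1}-z^*|\le C\delta|z_l-z^*|+C\delta^{J+1}\le C\delta^{l+2}.
\]
Since $\E V=z_J$ and $\delta^J\le1/m$, the first claim follows.

For the covariances, use the seminorm $\|Y\|_*=(|\E Y|^2+\bar d\,\|\Cov Y\|)^{1/2}$, which satisfies $\E|Y|^2\le\|Y\|_*^2$. We claim that, if $Y_1,\dots,Y_k,\Th_k$ are independent,
\begin{equation}\label{eq:mult}
 \|\Th_k[Y_1,\dots,Y_k]\|_*\le C(\|T_k\|+\lambda^{-1/2})\prod_i\|Y_i\|_* .
\end{equation}
The mean is $T_k[\E Y_1,\dots,\E Y_k]$, which obeys this bound. For a unit vector $u$, the Efron--Stein inequality gives
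\[
 \V\big[u^TT_k[Y_1,\dots,Y_k]\big]\le\|T_k\|^2\sum_i\|\Cov Y_i\|\prod_{i'\ne i}\E|Y_{i'}|^2\le\frac{k\|T_k\|^2}{\bar d}\prod_i\|Y_i\|_*^2 .
\]
A block contains at least $c\lambda\bar d$ observations from each sample. Hence
\[
 \E\big(u^T(\Th_k-T_k)[Y_1,\dots,Y_k]\big)^2\le\frac C{\lambda\bar d}\sum_yP_y\Big[(u^TU_0^{-1}\phi)^2\prod_i\big\{(\phi^T\E Y_i)^2+\|\Cov Y_i\|\,|\phi|^2\big\}\Big].
\]
By H\"older's inequality and \eqref{eq:norm}, this is at most $C(\lambda\bar d)^{-1}\prod_i\|Y_i\|_*^2$, and \eqref{eq:mult} is proved.

Now $\|T_0\|+\|T_1\|\le C\delta\le C\lambda^{-1/2}$, and $\|T_k\|\le C$ for $k\le J$. Induction with \eqref{eq:mult} gives $\|Z_l\|_*\le C\lambda^{-1/2}$ for $l\le J$. The vector $W$ consists of the terms with $k\ge1$, so $\|W\|_*\le C/\lambda$. The other term of $V$ has covariance of norm at most $C/(\lambda\bar d)$.
\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{th:upper}}

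\begin{proof}
In Steps 1--5 we condition on the first fold and assume $\cE$. Then $\Phi$ is independent of $V_1,\dots,V_B$. Put $\mu=\E V$, $\theta_1=\theta_0+\mu$ and $\xi_i=V_i-\mu$. By Lemma~\ref{lem:batch}, $|\mu|\le C\delta$ and $|\theta_1-\theta^*|\le C/m$.

\medskip\noindent\emph{Step 1: orthogonal decomposition.} Let $\Phi_K$ be the Taylor polynomial of $\Phi$ of degree $K$ at $\theta_0$, and let $A_j=\nabla^j\Phi_K(\theta_1)$. Substituting $V_i=\mu+\xi_i$ in \eqref{eq:est} gives
\[
 \check D=\sum_{j=0}^KX_j,\qquad X_j=\frac1{j!\,(B)_j}\sum_{i_1,\dots,i_j\ \rm distinct}A_j[\xi_{i_1},\dots,\xi_{i_j}].
\]
Given $\Phi$, terms with different sets of indices are orthogonal. As $(B)_j\ge(B/2)^j$ and $\|\Cov V\|/B\le C/m$,
\begin{equation}\label{eq:Xj}
 \E X_j^2\le\frac{\|\Cov V\|^j}{j!\,(B)_j}\,\E\|A_j\|_F^2\le\frac{(C/m)^j}{j!}\,\E\|A_j\|_F^2 .
\end{equation}

\medskip\noindent\emph{Step 2: truncation of the Taylor series.} Let $(\gamma,\omega)$ be either $(g_{\omega_0},\omega_0)$ or $(h,\omega_1)$, and define
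\[
 w_{\gamma,j}(\phi)=\sum_{i=0}^{K-j}\gamma^{(j+i)}(\theta_0^T\phi)\frac{(\mu^T\phi)^i}{i!}.
\]
Then
\begin{equation}\label{eq:Aj}
 A_j=\Ph_3[w_{g_{\omega_0},j}\,\phi^{\otimes j}]+\Gh[w_{h,j}\,\phi^{\otimes j}].
\end{equation}
Let $l=K-j+1$. By Taylor's theorem and \eqref{eq:smooth},
\[
 |w_{\gamma,j}-\gamma^{(j)}(\theta_1^T\phi)|\le C\omega^{j-s}\,(\omega|\mu^T\phi|)^l/l!\,.
\]
For $G\in\cS$, the $L^4(G)$ norm of $(\omega|\mu^T\phi|)^l/l!$ is at most $(C_1\omega\delta/\sqrt l)^l\le(C_1c_0)^l(K/l)^{l/2}$. We require $C_1c_0\le1/2$. Since $(K/l)^l\le e^{K-l}\le e^j$, we obtain, for $0\le j\le K$,
\begin{equation}\label{eq:w}
 \|w_{\gamma,j}-\gamma^{(j)}(\theta_1^T\phi)\|_{L^4(G)}\le C\,4^j\,2^{-K}\omega^{j-s}.
\end{equation}
In particular $\|w_{\gamma,j}\|_{L^4(G)}\le C4^j\omega^{(j-s)_+}$ for $j\ge1$. These constants do not depend on $c_0$. Note also that $2^{-K}\le1/m$.

\medskip\noindent\emph{Step 3: the constant term.} By \eqref{eq:w} with $j=0$ and the boundedness of $g_{\omega_0}'$ and $h'$, we have $\|X_0-\Phi(\theta^*)\|_2\le C/m$. Next,
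\[
 \Phi(\theta^*)-\Ph_3g(\theta^{*T}\phi)=(\Gh-\Ph_3)h(\theta^{*T}\phi)+\Ph_3(g_{\omega_1}-g)(\theta^{*T}\phi).
\]
The last term is at most $C\omega_1^{-s}$ in absolute value. Because $P\in\cS$ and $|\theta^*-\theta_0|\le C_0\delta$, the definition of $\Gh$ bounds the first term by $1/m+\sup_{|t-\theta_0|\le C_0\delta}|Y_t|$, where $Y_t=(\Ph_3-P)h(t^T\phi)$.

By \eqref{eq:smooth}, $\|h\|_\infty\le C\omega_0^{-s}$ and $\|h'\|_\infty\le C\omega_0^{1-s}$. Thus $Y_t$ has sub-Gaussian norm at most $Cm^{-1/2}\omega_0^{-s}$, and $Y_t-Y_{t'}$ has sub-Gaussian norm at most
\[
 Cm^{-1/2}\omega_0^{-s}\min\{1,\omega_0|t-t'|\}.
\]
In the metric $\min\{1,\omega_0|t-t'|\}$, the index set is covered by $(1+2C_0\delta\omega_0/u)^d$ balls of radius $u$, and $\delta\omega_0=c_0\sqrt{\log m}$. Dudley's inequality \cite[Theorem 8.1.6]{Ver} bounds the $L^2$ norm of the oscillation of a sub-Gaussian process by a constant times its entropy integral. Hence
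\[
 \big\|\sup_t|Y_t|\big\|_2\le\frac{C\omega_0^{-s}}{\sqrt m}\Big(1+\int_0^1\sqrt{d\log(1+C\sqrt{\log m}/u)}\,du\Big)\le C\delta\omega_0^{-s}\sqrt{\log\log m}.
\]
We conclude that
\begin{equation}\label{eq:X0}
 \|X_0-\Ph_3g(\theta^{*T}\phi)\|_2\le C\big(\delta\omega_0^{-s}\sqrt{\log\log m}+\omega_1^{-s}+m^{-1}\big).
\end{equation}

\medskip\noindent\emph{Step 4: the terms with $j\ge2$.} In \eqref{eq:Aj} write $\Ph_3=P+(\Ph_3-P)$. Apply Lemma~\ref{lem:frob} to $P$ and to $\Gh$. For the remaining part use
\[
 \E\|(\Ph_3-P)[w\phi^{\otimes j}]\|_F^2\le Cm^{-1}\max_yP_y[w^2|\phi|^{2j}],
\]
followed by the Cauchy--Schwarz inequality and \eqref{eq:norm}. With Step 2 this gives
\[
 \E\|A_j\|_F^2\le C^j\Big\{j!\,d^{j/2}\omega_1^{2(j-s)_+}+m^{-1}(d+j)^j\omega_0^{2(j-s)_+}\Big\}.
\]
Insert this in \eqref{eq:Xj}, and use $(d+j)^j/j!\le2^j(d^j/j!+e^j)$. For a constant $C_2$ that does not depend on $c_0$,
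\[
 \sum_{j=2}^K\E X_j^2\le\sum_{j\ge2}\omega_1^{2(j-s)_+}\Big(\frac{C_2\sqrt d}m\Big)^j+\frac1m\sum_{j\ge2}\omega_0^{2(j-s)_+}\Big\{\frac{(C_2\delta^2)^j}{j!}+\Big(\frac{C_2}m\Big)^j\Big\}.
\]
We now fix $c_0$ so that also $C_2c_0^2\le1/4$. The terms with $2\le j\le s$ contribute at most $C\delta^2/m$. Since $C_2\omega_1^2\sqrt d/m\le1/4$, the other terms of the first sum contribute at most $C(\sqrt d/m)^s$. Since $\omega_0^2/m\to0$ and $\exp(C_2\delta^2\omega_0^2)\le m^{1/4}\le\bar d$, those of the second sum contribute at most $C\omega_0^{-2s}\bar d/m$. Therefore
\begin{equation}\label{eq:X2}
 \Big\|\sum_{j\ge2}X_j\Big\|_2\le C\big\{\delta m^{-1/2}+(\sqrt d/m)^{s/2}+\delta\omega_0^{-s}\big\}.
\end{equation}

\medskip\noindent\emph{Step 5: the linear term.} We have $X_1=A_1^T\bar\xi$, where $\bar\xi=B^{-1}\sum_i\xi_i$ is centered, independent of $A_1$, and has $\|\Cov\bar\xi\|\le C/m$. For $G\in\cS$ we have $|G[w\phi]|\le C\|w\|_{L^2(G)}$. Also $\E|(\Ph_3-P)[w_{g_{\omega_0},1}\phi]|^2\le C\delta^2$. Thus $\E|A_1|^2\le C$ and $\|X_1\|_2\le Cm^{-1/2}$. This is all that is needed when $s=1$.

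Let $s>1$. By \eqref{eq:smooth}, \eqref{eq:w} and the H\"older continuity of $g'$,
\[
 \|w_{g_{\omega_0},1}-g'(\theta^{*T}\phi)\|_{L^2(P)}+\|w_{h,1}\|_{L^2(\Gh)}\le C\big(\omega_0^{1-s}+m^{-\min(s-1,1)}\big).
\]
Hence $\E|A_1-a_f|^2\le Cm^{-c}$. Let $\Qh_2$ be computed on the second fold, and let $\overline W$ be the average of $W$ over the batches. Then
\[
 \bar\xi=-U_0^{-1}(\Qh_2-Q)(\theta_0)+(\overline W-\E W).
\]
The last term has covariance of norm at most $C/(\lambda m)$. In $a_f^TU_0^{-1}(\Qh_2-Q)(\theta_0)$, replacing $(U_0,\theta_0)$ by $(U,\theta^*)$ changes each of the independent centered summands by at most $C\delta$ in $L^2$. Consequently
\begin{equation}\label{eq:X1}
 \|X_1+a_f^TU^{-1}\Qh_2(\theta^*)\|_2\le C(\lambda m)^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.} Put $L'=(\Ph_3-P)g(\theta^{*T}\phi)-a_f^TU^{-1}\Qh_2(\theta^*)$ if $s>1$, and $L'=0$ if $s=1$. By \eqref{eq:X0}, \eqref{eq:X2}, Step 5 and the definition of $\omega_1$, we have on $\cE$
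\[
 \|\check D-D_f-L'\|_2\le C\big\{\delta\omega_0^{-s}\sqrt{\log\log m}+(\sqrt d/m)^{s/2}+(\sqrt\lambda\,\delta^2)^s+(\lambda m)^{-1/2}\big\}.
\]
If $\bar d=d$, the first term has the order of the second term of $R_s$. If $\bar d>d$, it is $O(m^{-3/4})$. For $s>1$ the third term is dominated by the first, because $\delta^{s-1}$ is polynomially small. For $s=1$ both are $O(\delta^2)=O(d/m+m^{-3/4})$. In each case the right side is within the asserted bound.

The variable $D_f+L'$ has a bounded fourth moment, so clipping adds at most $C/m$ to the error. By Lemma~\ref{lem:pilot}, the complement of $\cE$ adds at most $Cme^{-\bar d/2}$. For $s>1$, the average of $L'$ over the cyclic permutations is $L_f$ computed on the retained observations. The discarded fraction is $O(m^{-1/4})$, so this average differs from $L_f$ by $O(m^{-5/8})$ in $L^2$.
\end{proof}

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{th:lower}}

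We first bound the risk for an individual $f$ by one of its Fourier coefficients. Let $Z\sim N(0,1)$, $v_\rd(b)=bZ-b^2/2$ and $v_\rn(b)=bZ+b^2/2$, and define
\[
 I_f(b,\omega)=\E\big[f(e^{v_\rd(b)})\cos(\omega v_\rd(b))\big]=\sum_y\pi_y\E\big[g(v_y(b))\cos(\omega v_y(b))\big].
\]
We call $x\sim N(\beta,I)$ under $P_\rn$ and $x\sim N(0,I)$ under $P_\rd$ the \emph{Gaussian pair} with shift $\beta$. Its divergence is $D(|\beta|)$, where $D(b)=I_f(b,0)$ is Lipschitz on $[0,2]$. Put $p=d-2$ and $\delta_*=\sqrt{p/m_\rn}$.

\begin{lemma}\label{lem:osc}
Let $f\in\cF_1$, $d\ge m^{1/4}$ and $2\delta_*\le b\le1$. Suppose that $\ell=\omega\delta_*$ lies between $10\sqrt{\log m}$ and $20\sqrt{\log m}$. Then
\[
 c\,\delta_*\sqrt{\log\log m}\,|I_f(b,\omega)|-Cm^{-1/2}
\]
is a lower bound for $f$.
\end{lemma}

\begin{proof}
Write $x=(x_1,z)\in\Real\times\Real^p$. Let $\beta=(\beta_1,\Delta)$, where $\beta_1=(b^2-\delta_*^2)^{1/2}$ and $\Delta\sim N(0,I_p/m_\rn)$. Under the first prior the data come from the Gaussian pair with shift $\beta$. Under the second prior both Gaussian densities are multiplied by $1+\varepsilon k_\beta(x)$ and renormalized, where
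\[
 k_\beta(x)=\cos\big(\omega(\beta^Tx-b^2/2)\big),\qquad\varepsilon^2=\frac{p\log\ell}{2M}.
\]
Here $\varepsilon\asymp\delta_*\sqrt{\log\log m}$ and $\varepsilon\ell\to0$. Since $\omega^2\beta_1^2\ge3\ell^2$ and $x_1$ is normal with unit variance,
\begin{equation}\label{eq:phase}
 |\E\cos(j\omega\beta_1x_1+a)|\le\iota:=m^{-150}\qquad(j=1,2,\ a\in\Real).
\end{equation}
So both normalizing constants are $1+O(\iota)$, uniformly in $\Delta$. The factor $1+\varepsilon k_\beta$ cancels in the density ratio. The perturbed pair therefore follows the exponential model, with log-ratio $\beta^Tx-|\beta|^2/2$ plus a constant of size $O(\iota)$.

\medskip\noindent\emph{The two priors cannot be distinguished.} Under the first prior let
\[
 \Lambda=\E\Big[\prod_{i=1}^M\{1+\varepsilon k_\beta(x^{(i)})\}\,\Big|\,\text{data}\Big].
\]
The likelihood ratio of the two marginal laws of the data is $(1+O(M\iota))\Lambda$. Their total variation distance thus tends to zero if $\E\Lambda^2\le1+o(1)$.

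The posterior of $\Delta$ is normal with covariance $I_p/(2m_\rn)$, and its mean depends only on the $z^{(i)}$. Let $\Delta',\Delta''$ be two conditionally independent draws from it, with corresponding shifts $\beta',\beta''$. Then
\[
 \E\Lambda^2=\E\prod_i\{1+\varepsilon k_{\beta'}(x^{(i)})\}\{1+\varepsilon k_{\beta''}(x^{(i)})\}.
\]
The difference $\xi=\Delta'-\Delta''$ has the law $N(0,I_p/m_\rn)$ and is independent of $\Delta$ and the data. The variables $x_1^{(i)}$ are independent of each other and of all the remaining variables. Integrating them out with the product formula for cosines and \eqref{eq:phase}, we find
\[
 \E\Lambda^2\le\E\prod_i\Big\{1+\frac{\varepsilon^2}2\cos(\omega\xi^Tz^{(i)})+3\iota\Big\}.
\]
Given $(\Delta,\xi)$, the $z^{(i)}$ are independent normal vectors with identity covariance. Each cosine has conditional mean at most $e^{-\omega^2|\xi|^2/2}$. With $Y=|\xi|^2/\delta_*^2\sim\chi_p^2/p$, it follows that
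\[
 \E\Lambda^2\le e^{3M\iota}\,\E\exp\Big\{\frac{p\log\ell}4\,e^{-\ell^2Y/2}\Big\}.
\]
We split the last expectation into three parts, using the Chernoff bound $\Pr(Y\le u)\le(eu)^{p/2}$ for $u<1$.
\begin{itemize}
\item On $\{Y\ge e^{-3}\}$ we have $e^{-\ell^2Y/2}\le m^{-2}$, and the contribution is at most $1+o(1)$.
\item On $\{1/\ell\le Y<e^{-3}\}$ the exponent is $o(p)$, and the contribution is at most $e^{-p+o(p)}$.
\item On $\{Y<1/\ell\}$ the contribution is at most $\ell^{p/4}(e/\ell)^{p/2}=(e^2/\ell)^{p/4}$.
\end{itemize}
Hence $\E\Lambda^2\le1+o(1)$.

\medskip\noindent\emph{The divergences are separated.} By Chebyshev's inequality, the event
\[
 \mathcal A=\big\{\,\big||\Delta|^2-\delta_*^2\big|\le10\delta_*^2/\sqrt p\,\big\}
\]
has probability at least $0.98$. On $\mathcal A$,
\[
 \big||\beta|-b\big|\le\frac{10\delta_*^2}{b\sqrt p}\le\frac5{\sqrt{m_\rn}}.
\]
The perturbed densities lie between one half and twice the Gaussian ones, so on $\mathcal A$ both pairs belong to $\cP_{10}\subset\cP_\kappa$. The Gaussian pair has divergence $D(b)+O(m^{-1/2})$. The perturbed pair has divergence
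\[
 D(|\beta|)+\varepsilon\sum_y\pi_y\E\Big[g(v_y(|\beta|))\cos\Big(\omega v_y(|\beta|)+\frac\omega2(|\beta|^2-b^2)\Big)\Big]+O(\iota).
\]
Because $g$ is Lipschitz and $g(0)=0$, replacing $|\beta|$ by $b$ changes the sum over $y$ by at most $C(1+\omega b)\,||\beta|-b|\le C\ell m^{-1/2}$. As $\varepsilon\ell\to0$, this divergence equals $D(b)+\varepsilon I_f(b,\omega)+O(m^{-1/2})$.

Given an estimator $T$, consider the test that chooses the second prior when $|T-D(b)|\ge\varepsilon|I_f|/2$. One of its two error probabilities is at least $1/2-o(1)$. Under that prior, with probability at least $0.48-o(1)$, both $\mathcal A$ and $|T-D_f|\ge\varepsilon|I_f|/2-Cm^{-1/2}$ hold. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We begin with the term $m^{-1/2}$. All functions $f$ used below have $D(1)\ge c$, while $D(0)=0$. Divide $[0,1]$ into $\lceil2\sqrt{m_\rn}\rceil$ equal intervals. At the ends of one of them, the values of $D$ differ by at least $cm^{-1/2}$. By Pinsker's inequality, the laws of the data under the two Gaussian pairs with these shifts along the first axis are within total variation $1/4$. So $cm^{-1/2}$ is a lower bound.

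The maximum of two lower bounds is a lower bound, so the term $-Cm^{-1/2}$ in Lemma~\ref{lem:osc} can be dropped at the cost of a constant factor. When $d<m^{1/4}$, the terms containing $\log\log m$ in (i) and (ii) are $o(m^{-1/2})$. For those terms we may therefore assume $d\ge m^{1/4}$. Let $\omega$ be a power of two that is admissible in Lemma~\ref{lem:osc}. Then $\omega^{-2}\asymp d/(m\log m)$.

\medskip
(i) Let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$. Put $\Omega=\{2^j:j\ge1\}$ if $s$ is not an integer, and $\Omega=\{\omega\}$ otherwise. Define
\[
 F(v)=\sum_{\omega'\in\Omega}(\omega')^{-s}\cos(\omega'v),\qquad f(r)=c_1\big\{(\sqrt r-1)^2+c_2\,\chi(\log r)F(\log r)\big\}.
\]
The derivatives of $F$ up to order $\max(k_s,2)$ are bounded. The derivative $F^{(k_s)}$ is H\"older continuous of order $s-k_s$ with a bounded constant; for the infinite series this is seen by splitting the sum at $\omega'=1/|v-v'|$. The second derivative of $(\sqrt r-1)^2$ is positive, and bounded below on $[e,e^2]$. Hence $f$ is strictly convex for small $c_2$, and $f\in\cF_s$ for small $c_1$. Moreover $f(1)=f'(1)=0$, so $f\ge0$, and the range $r<1$ alone gives $D(1)\ge c$.

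Let $n(v)$ be the density of $N(-1/2,1)$. The functions $(e^{v/2}-1)^2n(v)$ and $\chi(v)n(v)$ are Schwartz functions, and $|\omega\pm\omega'|\ge\omega/2$ for $\omega'\in\Omega\setminus\{\omega\}$. Therefore
\[
 I_f(1,\omega)=\frac{c_1c_2}2\,\omega^{-s}\int\chi(v)n(v)\,dv+O(\omega^{-s-1}).
\]
Lemma~\ref{lem:osc} with $b=1$ gives the second term of $R_s$. The first term is at most $m^{-1/2}$ for $s\ge2$.

\medskip
(ii) We have $f_s(e^v)=2^{1-s}|v|^s+O(|v|^{s+1}e^{C|v|})$, and the density of $v_\rd(b)$ with respect to $N(0,b^2)$ is $e^{-v/2-b^2/8}$. Thus, uniformly in $\omega$, as $b\to0$,
\begin{equation}\label{eq:kink}
 I_{f_s}(b,\omega)=2^{1-s}b^s\,\E[|Z|^s\cos(\omega bZ)]+O(b^{s+1}).
\end{equation}
The endpoint expansion of Fourier integrals \cite[Section 2.8]{Erd} gives
\[
 \E[|Z|^s\cos(uZ)]\sim-\sqrt{2/\pi}\;\Gamma(s+1)\sin(\pi s/2)\,u^{-s-1}\qquad(u\to\infty),
\]
and the constant is nonzero because $s$ is not an even integer. Take $b=2\delta_*$. As $b$ is polynomially small in $m$, we get $|I_{f_s}(b,\omega)|\ge c\delta_*^s(\log m)^{-(s+1)/2}$. Lemma~\ref{lem:osc} now gives the third term.

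For the second term we use Ingster's argument \cite{IS}, which applies to all $d\ge2$. Compare the Gaussian pair with shift zero and the Gaussian pair with shift $\beta$ uniform on $\{-a,a\}^{d-1}$, where $a^2=(2m_\rn\sqrt{d-1})^{-1}$. The likelihood ratio has second moment $\cosh(m_\rn a^2)^{d-1}\le e^{1/8}$, so the total variation distance is below $1/5$. The divergence is zero in the first case. In the second case, \eqref{eq:kink} with $\omega=0$ shows that it is at least $c|\beta|^s\ge c(\sqrt d/m)^{s/2}$.
\end{proof}

\section*{Appendix 4}
\subsection*{Proof of Theorem \ref{th:eff}}

\begin{proof}
Let $u_f=U^{-1}a_f$, which has bounded norm, and put
\[
 \psi_y=\pi_yg(\theta^{*T}\phi)-q_y(\theta^{*T}\phi)\,u_f^T\phi,\qquad S_y=\psi_y/\pi_y,\qquad\tau=\sum_y\V_{P_y}[\psi_y]/\pi_y .
\]
Then $L_f=\sum_y(\Ph_y-P_y)\psi_y$ and $\V[L_f]=\tau/M$. Define $dP_{y,t}\propto e^{tS_y}dP_y$. The identity $q_\rd/\pi_\rd-q_\rn/\pi_\rn=1/\pi_\rn$ gives $S_\rn-S_\rd=u_f^T\phi/\pi_\rn$. So the tilted pair follows the exponential model, with parameter
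\[
 \theta_t=\theta^*+tu_f/\pi_\rn+\big(\log P_\rd e^{tS_\rd}-\log P_\rn e^{tS_\rn}\big)(1,0,\dots,0)^T.
\]
We have $|S_y|\le C(|\theta^{*T}\phi|+|u_f^T\phi|)$, so $S_y$ is sub-Gaussian uniformly in $d$. Hence $dP_{y,t}/dP_y=1+O(t)$ in each $L^q(P_y)$ with $q<\infty$, and the derivative of $\theta_t$ is bounded. By the Cauchy--Schwarz inequality the pair lies in $\cP_{2\kappa}$ for $|t|\le m^{-1/4}$.

The population estimating equation holds along the path, and so
\[
 D_{f,t}=\sum_yP_{y,t}\big[\pi_yg(\theta_t^T\phi)-q_y(\theta_t^T\phi)\,u_f^T\phi\big].
\]
At $t=0$ the derivative through $\theta_t$ vanishes, because $a_f-Uu_f=0$. The derivative through $P_{y,t}$ is $\sum_y\Cov_{P_y}(\psi_y,S_y)=\tau$. Since $g'$ is bounded and H\"older continuous, $dD_{f,t}/dt=\tau+o(1)$ uniformly on $|t|\le m^{-1/4}$. The Fisher information is
\[
 I(t)=\sum_ym_y\V_{P_{y,t}}[S_y]=M(\tau+o(1)).
\]

Take a smooth prior density on this interval which vanishes at both ends and has Fisher information $I_0=O(\sqrt m)$. The van Trees inequality \cite{GL} states that the Bayes risk is at least $(\E\,dD_{f,t}/dt)^2/(\E I(t)+I_0)$, where the expectations are over the prior. This equals $(1+o(1))\tau/M=(1+o(1))\sigma_f^2/m$.

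By the same continuity estimates, $U$, $a_f$ and hence $\sigma_f^2$ change by $o(1)$ along the path. The last assertion then follows from Theorem~\ref{th:upper} applied to $\cP_{2\kappa}$.
\end{proof}

\end{document}
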